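# An Algorithm for the Exact Chebyshev Solution of Overdetermined Linear Systems in $\tilde O((MN+N^5)L)$ Expected Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a real $(M\times N)$ matrix of rank $N$. A randomized algorithm is given which computes an exact Chebyshev solution of $Ax=b$ in an expected number $\tilde O((MN+N^5)L)$ of real arithmetic operations. If the solution is unique, $L$ may be taken as $\ln(M/\gamma)$, where $\gamma$ is its strong uniqueness constant. In every case $L$ may be taken as $\ln(M\chi)$, where $\chi$ is a condition number of $A$ alone. No starting approximation is needed, and the noncritical residuals may be arbitrarily close to the largest one. For $M\ge N^4$ the bound is $MNL$ up to logarithmic factors, whereas earlier bounds independent of $b$ are at least of order $MN^2$.

## 1. Introduction

This paper is concerned with the cost of solving an overdetermined linear system exactly in the sense of Chebyshev. Let $A$ be a real $(M\times N)$ matrix of rank $N$ with $M>N$, let $b\in R^M$, and put $r(x)=Ax-b$. We seek a point $x^*$ attaining

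$$\Delta=\min_x\|r(x)\|_\infty. \tag{C}$$

Boggs [2] approaches (C) through a differential equation for Pólya's path of $l_p$ solutions. His main result [2, Theorem 3.5] is that the resulting iterates converge to $x^*$, provided that $x^*$ is isolated, the iteration starts close to it, and certain rescaling factors tend to $\Delta$ fast enough. No operation bound is given, and no rescaling rule is proved to work. His Example 2 shows a further difficulty when the noncritical residuals are close to $\Delta$.

We remove the three hypotheses and replace convergence by finite termination. The path followed is a weighted barrier path instead of Pólya's. To state the bound, let $\gamma\in[0,1]$ be the largest number such that

$$\|r(x)\|_\infty\ge\Delta+\gamma\|A(x-x^*)\|_\infty\quad\text{for all }x. \tag{1.1}$$

The left side is convex and piecewise linear, so $\gamma>0$ exactly when $x^*$ is isolated. Let $\chi\ge1$ be the least number such that

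$$\|Ax\|_\infty\le\chi\|A_Bx\|_\infty \tag{1.2}$$

for all $x$ and all nonsingular $(N\times N)$ submatrices $A_B$ of $A$. For example, $\chi\le ND$ if $A$ is an integer matrix with subdeterminants at most $D$ in modulus. Put

$$L=\ln\bigl(M\min(\chi,1/\gamma)\bigr).$$

Our result (Theorem 4.4) is that an exact solution of (C) and a certificate of its optimality can be found in an expected number $\tilde O((MN+N^5)L)$ of operations, without knowledge of $\Delta$, $\gamma$ or $\chi$. Here $\tilde O$ hides a fixed power of $\ln(2ML)$. An operation is an exact real arithmetic operation, square root or comparison, or the drawing of a uniform random number.

The best earlier bounds come from linear programming and are of two kinds. The first kind concerns approximate solutions. Building on Lee and Sidford [13], van den Brand et al. [3], [4] need $\tilde O(MN+N^{2.5})$ operations per digit of accuracy. To identify the critical equations in this way, one must resolve the gap between $\Delta$ and the next largest residual. The number of digits required is not bounded in terms of $M$, $\gamma$ and $\chi$.

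The second kind concerns exact solutions at a cost independent of $b$. Such bounds were obtained by Tardos [16] for integer matrices. Vavasis and Ye [18] obtained them for real matrices, using a condition number that agrees with $\chi$ up to powers of $M$. Faster methods are given in [8], [9], but all are superlinear in $M$. Clarkson's sampling method [5] reduces the problem to small linear programs at a cost with leading term $MN^2$. A recent preprint [19] announces a strongly polynomial algorithm, whose bound for (C) reads $O(MN^2+N^{50})$. For $M\ge N^4$, every bound of the second kind known to us is at least of order $MN^2$. Ours improves this by a factor $N/L$, up to logarithms, and is within a factor $\tilde O(L)$ of the size of the input.

Several ingredients are borrowed. The potential function combines the Lewis weight barrier of [13] with a normalization in the spirit of Karmarkar [12]. Adding uniform weights, and detecting changed residuals by random sketches over dyadic time intervals, are ideas from [3], [4]. Fitting a small sample in the hope that it has no outliers goes back to Fischler and Bolles [11]. The translation argument in Lemma 3.7 is adapted from Dadush and Hähnle [7], and repeated squaring of a guessed condition number appears in [18].

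Two things are new. One is a step that can cross arbitrarily many orders of magnitude without knowledge of $\Delta$ (Lemmas 3.3 and 3.4). The other is a bound showing that an average residual needs to be recomputed only $\tilde O(L)$ times along the entire path (Lemma 4.1 and Theorem 4.3).

Section 2 describes the algorithm. Section 3 proves finite termination. Section 4 shows how to carry out the steps cheaply and completes the proof of the main theorem.

## 2. Algorithm

We write $|\cdot|$ for the Euclidean norm of a vector, a matrix (the Frobenius norm), or a pair of these. The letter $C$ denotes absolute constants, not always the same. The case $b=0$ is trivial, so we assume $\|b\|_\infty=1$.

We first compute an $(N\times N)$ matrix $\Theta$ such that

$$\tfrac12|Ax|\le|\Theta x|\le2|Ax|\quad\text{for all }x. \tag{2.1}$$

By [6], [14], a random matrix $\Pi$ with $O(N^2)$ rows and one entry $\pm1$ in each column makes $\Pi A$ satisfy these inequalities with probability at least $19/20$. We take $\Theta$ to be the triangular factor of $\Pi A$, at a cost $O(MN+N^4)$.

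Let $n=N+1$, $m=2M+2N$ and $z=(x,\delta)\in R^n$. Consider the *residual constraints* $\delta\pm r_k(x)\ge0$ and the *box constraints* $5M\pm(\Theta x)_k\ge0$. The latter serve only to provide a starting point. They hold strictly at every solution of (C), since $\|Ax^*\|_\infty\le2$. Write all these constraints as

$$s_i(z)=g_i^Tz+d_i\ge0,\qquad i=1,\dots,m,$$

and let $G$ have rows $g_i^T$.

The algorithm has a parameter $K$. Let $p$ be an even integer between $C_0\ln(m\ln K)$ and twice this number. The absolute constant $C_0$ is chosen last, so that $p$ is large compared with every constant $C$. We assume $K\ge(mp)^{20}$, which holds for all $K\ge m^{C_1}$ with a suitable constant $C_1$. Until Theorem 4.4, $\tilde O$ hides fixed powers of $p$.

We minimize $c^Tz$ subject to the constraints, where either

$$c=c^0=(0,\dots,0,1)\qquad\text{or}\qquad c=c^0+\sum\xi_ig_i. \tag{2.2}$$

The sum runs over the residual constraints, and the $\xi_i$ are independent and uniform on $[0,K^{-1/2}]$. The analysis will require a feasible point $z^*$ such that

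$$\|G(z-z^*)\|_\infty\le K\,c^T(z-z^*)\quad\text{for all feasible }z. \tag{S}$$

Lemma 3.7 shows that one of the choices (2.2) provides this when $K$ is large. We put $s_i^*=s_i(z^*)$ and

$$\nu=n/m,\qquad\Lambda=K^6,\qquad\eta=p^{-3},\qquad\beta=p^{-8},\qquad\psi(\sigma)=\ln(1+\Lambda/\sigma).$$

A *state* is a triple $(\tau,z,U)$, where $\tau>0$, all $s_i(z)>0$, and $U$ is a nonsingular $(n\times n)$ matrix. It determines

$$\sigma_i=\tau s_i(z),\quad q_i=\frac{U^Tg_i}{\sigma_i},\quad\omega_i=|q_i|^{p-2}+\nu,\quad w_i=\omega_i|q_i|^2+\frac{\nu\Lambda}{\Lambda+\sigma_i},\quad H=\sum\omega_iq_iq_i^T.$$

Its *potential* is

$$\Phi=\tau c^T(z-z^*)-\tfrac12\ln\det(U^TG^TGU)+\sum_i\Bigl(\tfrac1p|q_i|^p+\tfrac\nu2|q_i|^2+\nu\psi(\sigma_i)\Bigr). \tag{2.3}$$

The inequality $|q_i|\le1$ says that the ellipsoid $\{z+Uh/\tau:|h|\le1\}$ satisfies the $i$th constraint. The $p$th powers enforce this approximately, while the determinant rewards volume.

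For $h\in R^n$ and symmetric $E$, consider the curve of states

$$t\mapsto(\tau,\ z+tUh/\tau,\ Ue^{tE}). \tag{2.4}$$

The derivative of $\Phi$ at $t=0$ is the inner product of $(h,E)$ with

$$\nabla=\Bigl(U^Tc-\sum w_iq_i,\ H-I\Bigr).$$

The algorithm uses $\nabla$, which does not involve $z^*$, and never evaluates $\Phi$.

The parameter $\tau$ is increased by an *advance* of length $\theta\ge0$ toward a point $z^0$, which need not be feasible:

$$\tau'=\tau+\theta,\qquad\tau'z'=\tau z+\theta z^0,\qquad U'=U. \tag{2.5}$$

This multiplies $\sigma_i$ by $1+\theta\rho_i$, where $\rho_i=s_i(z^0)/\sigma_i$. Put

$$F(\theta)=\sum w_i\min(\theta^2\rho_i^2,\eta^2).$$

We call $\theta$ *safe* if $F(\theta)\le\beta\eta^2$ and $\theta\rho_i\ge-\eta$ for all $i$. Thus slacks of small total weight may grow by any factor. Define

$$\theta_-=\sup\{\theta:F(\theta)\le\beta\eta^2/4\},\qquad\theta_+=\sup\{\theta:F(\theta)\le\beta\eta^2\}.$$

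A *step length* for $z^0$ is obtained by taking any $\theta_1\in[\theta_-,\theta_+]$, and then the largest $\theta\le\theta_1$ for which all $\theta\rho_i\ge-\eta$. Infinite values are allowed.

For the start, use bisection to find, within $1/K$, the numbers $\alpha_1,\alpha_2\in(0,1)$ with

$$2(\alpha_1^p+\nu\alpha_1^2)=1,\qquad2M(\alpha_2^p+\nu\alpha_2^2)=1.$$

With $\sigma_0=1+2M\nu$, set

$$\tau=\sigma_0/K,\qquad z=(0,K),\qquad U=\operatorname{diag}(5M\tau\alpha_1\Theta^{-1},\ \sigma_0\alpha_2). \tag{2.6}$$

The steps are as follows.

1. Begin at the state (2.6).
2. Compute $\hat\nabla$, with symmetric matrix part, such that $|\hat\nabla-\nabla|\le p^{-10}$. If $|\hat\nabla|>p^{-6}$, put $(h,E)=-p^{-2}\hat\nabla$, replace $z$ by $z+Uh/\tau$ and $U$ by $U(I+E)$, and repeat step 2.
3. Otherwise draw $p$ independent samples, each of $np^2$ independent indices chosen with probabilities proportional to $w_i$. For each sample find the minimizer $z^0$ of the sum of $(s_i(z^0)/\sigma_i)^2$ over the sample. If it is unique, compute a step length for it.
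4. Select the $z^0$ with the greatest step length $\theta$. If $\theta=\infty$, stop and return $z^0$. If not, perform (2.5) and go to step 2.

## 3. Convergence Analysis

Through Theorem 3.6 we assume (2.1) and (S). A state is *regular* if $\Phi\le K^2$ and $|\nabla|\le1/8$. Let $\phi(\tau)$ be the infimum of $\Phi$ over all states with the given $\tau$.

**LEMMA 3.1.** *At a regular state:*

(i) $|q_i|\le2$ *and* $n/2\le\sum w_i\le3n$;

(ii) $\Phi\ge-2n\ln K$, $\ |\sigma_i-\tau s_i^*|\le K^4$ *and* $|U^Tg_i|\le K^4$;

(iii) $\frac13I\preceq\sum w_iq_iq_i^T\preceq3I$.

*Proof.* We have $\frac78I\preceq H\preceq\frac98I$, and hence $|q_i|^p\le9/8$. Also $\operatorname{tr}H\le\sum w_i\le\operatorname{tr}H+n$. This gives (i).

Let $\mu=\tau c^T(z-z^*)$. For $|h|=1$, both points $z\pm Uh/(2\tau)$ are feasible by (i). Applying (S) to each gives $|U^Tg_i|\le2K\mu$. The sum in (2.3) is nonnegative and $n\ln\mu\le\mu/2+n\ln(2n)$, so

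$$\Phi\ge\mu-n\ln(2\sqrt mK\mu)\ge\mu/2-2n\ln K.$$

Thus $\mu\le3K^2$. Since (S) also gives $|\sigma_i-\tau s_i^*|\le K\mu$, part (ii) follows.

The upper bound in (iii) holds because $w_i\le\frac{17}8\omega_i$. For the lower bound, note that $w_i\ge\omega_i/2$ if $|q_i|^2\ge1/2$. If $|q_i|^2<1/2$ and $\sigma_i\le\Lambda$, then $w_i\ge\nu/2=(\omega_i-|q_i|^{p-2})/2$. If $\sigma_i>\Lambda$, then $|q_i|\le K^{-2}$ by (ii). Therefore

$$\sum w_iq_iq_i^T\succeq\tfrac12H-m(2^{-p/2}+K^{-4})I\succeq\tfrac13I.\qquad\text{Q.E.D.}$$

**LEMMA 3.2.** *Every term of (2.3) is convex along every curve (2.4). If the curve starts at a regular state and $\lambda=|(h,E)|\le1/p$, then*

$$\lambda^2/C\le\Phi''(t)\le Cp\lambda^2,\qquad0\le t\le1. \tag{3.1}$$

*At a regular state,*

$$|\nabla|^2\le Cp\,(\Phi-\phi(\tau)), \tag{3.2}$$

*and if moreover $|\nabla|\le p^{-2}$, then*

$$\Phi-\phi(\tau)\le C|\nabla|^2. \tag{3.3}$$

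*Proof.* The first two terms of (2.3) are affine in $t$, and $q_i(t)=e^{tE}q_i/(1+tq_i^Th)$. Put

$$\hat q=q_i(t)/|q_i(t)|,\qquad a=\hat q^TE\hat q,\qquad\ell_i=q_i^Th/(1+tq_i^Th).$$

The first two derivatives of $\ln|q_i(t)|$ are $a-\ell_i$ and $2(|E\hat q|^2-a^2)+\ell_i^2$. For $k=2$ or $k=p$, it follows that

$$\bigl(|q_i(t)|^k/k\bigr)''=|q_i(t)|^k\bigl[k(a-\ell_i)^2+2(|E\hat q|^2-a^2)+\ell_i^2\bigr].$$

We have $a^2\le|E\hat q|^2$ and $2(a-\ell_i)^2+\ell_i^2\ge(a^2+\ell_i^2)/4$. Hence the bracket lies between $1/4$ and $3p$ times $|E\hat q|^2+\ell_i^2$. Also

$$-\sigma\psi'(\sigma)=\frac\Lambda{\Lambda+\sigma},\qquad\frac\Lambda{\Lambda+\sigma}\le\sigma^2\psi''(\sigma)\le\frac{2\Lambda}{\Lambda+\sigma}. \tag{3.4}$$

This proves convexity and shows that $\Phi''(t)$ lies between $1/4$ and $3p$ times

$$\sum\omega_i(t)|Eq_i(t)|^2+\sum w_i(t)\ell_i^2.$$

If $\lambda\le1/p$, the numbers $\sigma_i$, $|q_i|$, $|Eq_i|$ and $\ell_i$ change by factors $1+O(1/p)$ on $[0,1]$; here we use that $E$ commutes with $e^{tE}$. The displayed sum therefore changes by a bounded factor. At $t=0$ it equals $\operatorname{tr}(E^2H)+\sum w_i(q_i^Th)^2$, so Lemma 3.1 gives (3.1).

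Taking $(h,E)=-\nabla/(Cp)$ in (3.1) gives (3.2). For (3.3), observe that $\Phi$ is unchanged when $U$ is multiplied on the right by an orthogonal matrix. Up to such a factor, the polar decomposition puts every state with the same $\tau$ on a curve (2.4) with $|(h,E)|=1$. On that curve,

$$\Phi(t)\ge\Phi(0)-t|\nabla|+t^2/C,\qquad0\le t\le1/p.$$

Moreover $\Phi'(1/p)>0$ when $|\nabla|\le p^{-2}$. Convexity now gives (3.3). Q.E.D.

The progress made by an advance is measured by the nondecreasing function

$$\Gamma(\theta)=\sum w_i\min(\theta s_i^*/\sigma_i,\ \eta),$$

which does not depend on $z^0$.

**LEMMA 3.3.** *Suppose that a regular state has $|\nabla|\le2p^{-6}$, and that $\theta$ is safe for $z^0$. After the advance (2.5), the potential has changed by at most*

$$-\tfrac12\Gamma(\theta)+Cp^{-13},$$

*and the new gradient has norm at most $Cp^{-4}$.*

*Proof.* Put $u_i=\theta\rho_i$, $v_i=\theta s_i^*/\sigma_i\ge0$ and $h=\theta U^{-1}(z^0-z^*)$. Then

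$$u_i=v_i+q_i^Th. \tag{3.5}$$

Let $\mathcal I=\{i:u_i\le\eta\}$, and define

$$V=\sum_{i\in\mathcal I}w_iv_i,\qquad Q^2=\sum_{i\in\mathcal I}w_iu_i^2,\qquad W=\sum_{i\notin\mathcal I}w_i.$$

Safety gives $Q^2\le\beta\eta^2=p^{-14}$ and $W\le\beta$. By Lemma 3.1 and (3.5),

$$\tfrac13|h|^2\le\sum_{i\in\mathcal I}w_i(u_i-v_i)q_i^Th+4W|h|^2\le\sqrt3\,Q|h|+2V|h|+4\beta|h|^2.$$

Hence $|h|\le C(Q+V)$.

The first term of (2.3) changes by $c^TUh\le\sum w_iq_i^Th+|\nabla||h|$. By Taylor's theorem and (3.4), the $i$th summand changes by at most $w_i(-u_i+Cpu_i^2)$ when $|u_i|\le\eta$. That summand decreases in $u_i$, so for $u_i>\eta$ it changes by at most $-\frac34\eta w_i$. Using (3.5), the total change is at most

$$-V+CpQ^2-\tfrac34\eta W+(2W+|\nabla|)|h|\ \le\ -\tfrac12(V+\eta W)+Cp^{-13}.$$

Since $\Gamma(\theta)\le V+\eta W$, the first assertion follows.

The advance multiplies $w_iq_i$ and $\omega_iq_iq_i^T$ by factors between $1$ and $(1+u_i)^{-p-1}$. These differ from $1$ by at most $\epsilon_i=C\min(|u_i|,\eta)/\eta$, and $\sum w_i\epsilon_i^2\le C\beta$. By the Cauchy–Schwarz inequality and Lemma 3.1(iii), the vector part of $\nabla$ changes by at most $C\sqrt\beta$. The same holds for the matrix part, because for $|E|=1$,

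$$\sum\epsilon_i\omega_i|q_i^TEq_i|\le\Bigl(\sum w_i\epsilon_i^2\Bigr)^{1/2}\bigl(\operatorname{tr}E^2H\bigr)^{1/2}.\qquad\text{Q.E.D.}$$

**LEMMA 3.4.** *At a regular state, with probability at least $1-e^{-p}$, the greatest step length $\theta$ found in step 3 is infinite or satisfies $\Gamma(\theta)\ge p^{-12}$.*

*Proof.* Let $\bar\theta=\sup\{\theta:\Gamma(\theta)\le p^{-12}\}$. It suffices to show that one sample $\mathcal S$ has step length at least $\bar\theta$ with probability at least $2/3$.

Put $\lambda=(\sum w_i)/(np^2)$, so that $1/(2p^2)\le\lambda\le3/p^2$. The expected number of occurrences of $i$ in $\mathcal S$ is $w_i/\lambda$. We use the matrix Chernoff bound [17]: if independent positive semidefinite $(n\times n)$ matrices have spectral norm at most $R$, and their sum has expectation $\succeq\mu I$, then the sum is $\succeq\frac12\mu I$ except with probability at most $ne^{-\mu/(8R)}$. Thus

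$$\lambda\sum_{i\in\mathcal S}q_iq_i^T\succeq\tfrac16I \tag{3.6}$$

except with probability at most $ne^{-p^2/C}$.

Suppose that $\bar\theta<\infty$, and use the notation of (3.5) with $\theta=\bar\theta$. The indices with $v_i>\eta$ have total weight at most $p^{-12}/\eta=p^{-9}$. So $\mathcal S$ contains one of them with probability at most $2p^{-7}$. By Markov's inequality,

$$\lambda\sum_{i\in\mathcal S}\min(v_i,\eta)\le10p^{-12}$$

with probability at least $9/10$.

When all three favorable events occur, the normal equations $\sum_{i\in\mathcal S}(v_i+q_i^Th)q_i=0$ give $|h|\le120p^{-12}$. Then $u_i\ge-2|h|\ge-\eta$ for every $i$, and

$$F(\bar\theta)\le2\eta\Gamma(\bar\theta)+6|h|^2\le\beta\eta^2/4.$$

Hence the step length is at least $\bar\theta$.

If $\bar\theta=\infty$, the indices with $s_i^*>0$ have total weight at most $p^{-9}$. When $\mathcal S$ misses them and (3.6) holds, we get $z^0=z^*$. Then $\rho_i\ge0$ and $F(\theta)\le\eta\Gamma(\theta)\le\beta\eta^2/4$ for all $\theta$. The step length is therefore infinite. Q.E.D.

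**LEMMA 3.5.** *The state (2.6) has $|\nabla|\le p^{-6}$ and $\Phi\le Cn\ln K$.*

*Proof.* For the box constraints, the $q_i$ are $\pm\alpha_1$ times the first $N$ unit vectors. Their contributions to $\sum w_iq_i$ cancel in pairs.

A residual constraint has $g_i=(a_i,1)$, where $a_i$ is a row of $A$ or its negative. By (2.1), $|\Theta^{-T}a_i|\le2$. Therefore $\sigma_i=\sigma_0(1+O(1/K))$ and $q_i=\alpha_2c^0+O(M/K)$. Up to errors $O(m^2p/K)$, we obtain

$$H=I,\qquad\sum w_iq_i=(1+2M\nu)\alpha_2c^0=U^Tc^0.$$

Also $|U^T(c-c^0)|\le Cm^2K^{-1/2}$. Since $K\ge(mp)^{20}$, this bounds $\nabla$.

The first term of (2.3) is at most $2K\tau\le4n$. All $\sigma_i\ge1/K$ and all $\omega_i\le3$, so $U^TG^TGU\succeq H/(3K^2)$. The sum in (2.3) is at most $\operatorname{tr}H+n\ln(1+K^7)$. Q.E.D.

These lemmas give finite termination. We index the successive states by $j$.

**THEOREM 3.6.** *Assume (2.1) and (S), and let $J=Cp^{14}n\ln K$. With probability at least $1-Je^{-p}$, the algorithm stops within $J$ iterations and returns $z^*$. In that event all its states are regular, $\Phi_j$ is decreasing, and*

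$$\Phi_0-\min_j\Phi_j\le Cn\ln K,\qquad\sum_j\bigl(\Phi_j-\phi(\tau_j)\bigr)\le Cp^2n\ln K. \tag{3.7}$$

*Proof.* Suppose that the conclusion of Lemma 3.4 holds at each use. We show by induction that every state is regular and satisfies $\Phi-\phi(\tau)\le p^{-6}$. By (3.2), this implies $|\nabla|\le p^{-2}$. It is true initially by Lemma 3.5 and (3.3).

A move in step 2 follows the curve (2.4) with direction $(h,\ln(I+E))$. This direction equals $-p^{-2}(\nabla+\epsilon)$ with $|\epsilon|\le|\nabla|/4$. By (3.1),

$$\Phi(t)\le\Phi(0)-\tfrac12tp^{-2}|\nabla|^2,\qquad0\le t\le1.$$

At each regular point of this curve, (3.2) bounds the gradient by $p^{-2}$. By continuity its norm never reaches $1/8$, so the induction hypothesis is preserved. The potential decreases by at least $p^{-14}/8$.

A finite advance decreases the potential by at least $p^{-12}/4$, by Lemmas 3.3 and 3.4. The new state is regular, and (3.3) gives $\Phi-\phi(\tau)\le Cp^{-8}\le p^{-6}$ there.

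Lemmas 3.1(ii) and 3.5 now bound both the total decrease and the number of iterations. By (3.3), each $\Phi_j-\phi(\tau_j)$ except the last is at most $Cp^2(\Phi_j-\Phi_{j+1})$. This proves (3.7).

At termination every finite $\theta$ is safe, so $z^0$ is feasible. By Lemma 3.3 the potential after (2.5) stays bounded above as $\theta\to\infty$. Its determinant term is fixed and its sum is nonnegative. Hence $c^T(z^0-z^*)\le0$, and (S) gives $z^0=z^*$. Q.E.D.

It remains to secure (S).

**LEMMA 3.7.** *Assume (2.1).*

(a) *If $\gamma>0$ and $K\ge2\sqrt M/\gamma$, then (S) holds for $c=c^0$ and $z^*=(x^*,\Delta)$.*

(b) *Let $K\ge(40M^{3/2}\chi)^2$, and let $c$ be the random vector in (2.2). Whenever $c$ lies in the cone generated by some of the residual vectors $g_i$, so does $c^0$. With probability at least $9/10$, (S) holds with $z^*=(x^*,\Delta)$ for some solution $x^*$ of (C).*

*Proof.* A feasible $z$ satisfies $\delta-\Delta\ge\gamma\|A(x-x^*)\|_\infty$. Together with (2.1), this gives (a).

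For (b), write $g_i=(a_i,1)$ and $\epsilon=K^{-1/2}$, and ignore the box constraints for the moment. Suppose that the cone generated by $\{g_i:i\in B\}$ contains $c$ but not $c^0$. Then $0$ is not in the convex hull of these $a_i$, so the polyhedron $\{x:a_i^Tx\ge1,\ i\in B\}$ is nonempty. A minimal face of it is given by independent equations $a_i^Tx=1$. Complete these to a nonsingular system with further rows of $A$ and zero right sides. By (1.2), the solution has $\|Ax\|_\infty\le\chi$. For $h=(x,-1)$ we have $g_i^Th\ge0$ on $B$, and so

$$0\le c^Th\le-1+2M\epsilon(\chi+1)<0.$$

This contradiction proves the first assertion.

Next let $\epsilon'=\epsilon/(20M)$. We claim that, with probability at least $9/10$, some optimal basis $B$ has all its multipliers at least $\epsilon'$. Perturb the $d_i$ slightly and generically, so that each vertex has exactly one basis and each such basis is feasible for the original constraints. For $\xi\in[0,\epsilon-\epsilon']^{2M}$, let $B(\xi)$ be the first optimal basis of the perturbed program. Form $\xi'$ by adding $\epsilon'$ to the coordinates in $B(\xi)$.

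For $\xi'$, the basis $B(\xi)$ is optimal with multipliers at least $\epsilon'$, and is therefore the only optimal basis. The map $\xi\mapsto\xi'$ is thus injective. It is piecewise a translation, so its image has probability $(1-\epsilon'/\epsilon)^{2M}\ge9/10$. This proves the claim.

Let $z^*$ be the vertex of such a basis $B$ in the original program. By the first assertion, $c^0$ is a convex combination of the $g_i$, $i\in B$. Hence $z^*$ minimizes $\delta$, so it has the form $(x^*,\Delta)$ and satisfies the box constraints.

For feasible $z$, put $\mu=c^T(z-z^*)/\epsilon'$. The numbers $g_i^T(z-z^*)$, $i\in B$, lie in $[0,\mu]$, and so does their convex combination $\delta-\Delta$. Thus $|a_i^T(x-x^*)|\le\mu$ on $B$. These $a_i$ span $R^N$, so $\|A(x-x^*)\|_\infty\le\chi\mu$. By (2.1), $\|G(z-z^*)\|_\infty\le2\sqrt M\chi\mu$, which gives (S). Q.E.D.

## 4. Operation Counts

Evaluating all residuals at each of the $\tilde O(n\ln K)$ iterations would cost $\tilde O(mn^2\ln K)$. We avoid this by recomputing only those that have changed appreciably.

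For two states $(\tau_1,z_1,U_1)$ and $(\tau_2,z_2,U_2)$, put $X_k=U_kU_k^T$ and

$$Y=(X_2-X_1)(X_1+X_2)^{-1}(X_2-X_1),\qquad\kappa_i^2=\frac{(\sigma_{i2}-\sigma_{i1})^2+g_i^TYg_i}{\sigma_{i1}^2}. \tag{4.1}$$

By the Cauchy–Schwarz inequality, $(g_i^T(X_2-X_1)g_i)^2\le g_i^TYg_i\cdot g_i^T(X_1+X_2)g_i$. Consequently

$$|\sigma_{i2}-\sigma_{i1}|\le\kappa_i\sigma_{i1},\qquad\bigl||U_2^Tg_i|-|U_1^Tg_i|\bigr|\le\kappa_i\sigma_{i1}. \tag{4.2}$$

The following bound holds however large $\tau_2/\tau_1$ may be.

**LEMMA 4.1.** *Assume (S). If the first state is regular and $\tau_1\le\tau_2$, then*

$$\nu\sum_{\sigma_{i1}\le2\Lambda}\min(1,\kappa_i^2)\le C\bigl(\Phi_1+\Phi_2-2\phi(\tau_2)\bigr).$$

*Proof.* Multiplying $U_2$ by an orthogonal matrix, we may assume $U_2=U_1e^E$ with $E$ symmetric. Advance the first state toward $z^*$ by the length $\tau_2-\tau_1$, and mark the result with a tilde. The first two terms of (2.3) are unchanged and $\tilde\sigma_i\ge\sigma_{i1}$. Thus

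$$\Phi_1-\tilde\Phi\ge\nu\sum P_i,\qquad P_i=\psi(\sigma_{i1})-\psi(\tilde\sigma_i)\ge0.$$

Join this state to the second by a curve (2.4). The midpoint has potential at least $\phi(\tau_2)$. Writing $a=U_1^Tg_i$, its vector $q_i$ satisfies

$$|q_i|^2=\frac{4a^Te^Ea}{(\tilde\sigma_i+\sigma_{i2})^2}\le\frac{a^Te^Ea}{\tilde\sigma_i\sigma_{i2}}=\tilde q_i^Tq_{i2}.$$

Convexity of the separate terms therefore gives $\tilde\Phi+\Phi_2-2\phi(\tau_2)\ge\nu\sum(Q_i+R_i)$, where

$$Q_i=\psi(\tilde\sigma_i)+\psi(\sigma_{i2})-2\psi\Bigl(\frac{\tilde\sigma_i+\sigma_{i2}}2\Bigr),\qquad R_i=\tfrac12|\tilde q_i-q_{i2}|^2.$$

It is enough to prove $\kappa_i^2\le C(P_i+Q_i+R_i)$ when $\sigma_{i1}\le2\Lambda$ and $P_i+Q_i+R_i$ is below a small absolute constant.

By (3.4), both $-\sigma\psi'$ and $\sigma^2\psi''$ are at least $1/9$ on $(0,8\Lambda]$. Hence $\tilde\sigma_i\le2\sigma_{i1}$ and $\tilde\sigma_i/\sigma_{i1}-1\le CP_i$. The quantity $Q_i$ increases as $\sigma_{i2}$ moves away from $\tilde\sigma_i$. While their ratio is in $[\frac12,2]$, it is at least $(\sigma_{i2}/\tilde\sigma_i-1)^2/C$. So the ratio does lie in this interval, and

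$$(\sigma_{i2}-\tilde\sigma_i)^2\le CQ_i\sigma_{i1}^2.$$

This bounds the first part of $\kappa_i^2$. For the second,

$$g_i^TYg_i=a^T(e^{2E}-I)^2(e^{2E}+I)^{-1}a\le2|e^Ea-a|^2=2|\sigma_{i2}q_{i2}-\tilde\sigma_i\tilde q_i|^2.$$

Since $|\tilde q_i|\le2$, the right side is at most $C(Q_i+R_i)\sigma_{i1}^2$. Q.E.D.

We use two standard probability estimates.

(A) A matrix with $k$ rows and independent random entries $\pm k^{-1/2}$ preserves the squared length of a fixed vector within a factor $1\pm\epsilon$, $\epsilon\le1/2$, except with probability at most $2e^{-k\epsilon^2/6}$ (Achlioptas [1]).

(B) The mean of $k$ independent, identically distributed Euclidean vectors of norm at most $R$ is within $\epsilon$ of its expectation, except with probability at most $2e^{-k\epsilon^2/(8R^2)}$ (Pinelis [15]).

The next lemma is a simple form of the sketching technique used in [3], [4].

**LEMMA 4.2.** *Vectors $f_1,\dots,f_m\in R^{n+1}$ can be stored in $\tilde O(mn)$ operations so as to permit the following. One vector can be replaced in $\tilde O(n)$ operations. Given a matrix $D$ with $O(p)$ rows and a number $\lambda\ge0$, all $i$ with $|Df_i|>\lambda$ can be listed in*

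$$\tilde O\Bigl(n+n\sum_i\min(1,|Df_i|^2/\lambda^2)\Bigr)$$

*operations, where $0/0=0$. These assertions hold with probability at least $1-e^{-p/2}$ throughout a sequence containing at most $e^{p/4}$ searches, even if the requests depend on earlier answers.*

*Proof.* Place the indices at the leaves of a balanced binary tree. Let $\zeta_i$ be the columns of a matrix as in (A), with $Cp$ rows. At each node store $S=\sum f_i\zeta_i^T$, summed over the leaves below it. A replacement affects one path of the tree.

For a fixed request, apply (A) to each row of $D$. Except with probability $Cpe^{-p}$, the number $|DS|^2$ lies between $1/2$ and $3/2$ times the sum of $|Df_i|^2$ below the node. Starting at the root, enter each node with $|DS|^2>\lambda^2/2$, and test the leaves reached exactly. If all estimates are accurate, no required leaf is missed. Below each entered node, the terms $\min(1,|Df_i|^2/\lambda^2)$ sum to at least $1/3$. This bounds the work on each level.

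To deal with dependent requests, consider the run in which every search is answered exhaustively. That run is independent of the $\zeta_i$. By a union bound, the estimates are accurate for all its searches and nodes with the stated probability. In that event the actual run coincides with it. Q.E.D.

**THEOREM 4.3.** *Assume (2.1) and (S). With probability at least $19/20$, the algorithm of Section 2 can be carried out in $\tilde O((mn+n^5)\ln K)$ operations and returns $z^*$. Within the same bound it finds linearly independent $g_i$, with $s_i^*=0$, whose cone contains $c$.*

*Proof.* Each use of (A) or (B) below has failure probability at most $e^{-p}$. There are $\tilde O(mJ)\le e^{p/4}$ uses. We may therefore argue inductively over the iterations, supposing that all these uses succeed, as do Lemmas 3.4 and 4.2.

*Tables.* For each state we form a table in which every index is either *live* or *retired*. A live index carries numbers $\bar\sigma_i<\Lambda$ and $\bar q_i$ such that

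$$|\ln(\bar\sigma_i/\sigma_i)|\le1/p,\qquad\bigl|\bar q_i-|q_i|\bigr|\le1/p. \tag{4.3}$$

In particular, $\sigma_i\le2\Lambda$ and $w_i\ge\nu/3$. An index is retired only if $\sigma_i\ge\Lambda$ at this or an earlier state. Since $\tau$ does not decrease, Lemma 3.1(ii) then gives

$$\sigma_i\ge\Lambda/2,\qquad|q_i|\le2K^{-2}. \tag{4.4}$$

In Lemma 4.2 we store $f_i=(g_i,d_i)/\bar\sigma_i$ for live indices and $f_i=0$ for retired ones.

To *refresh* an index, compute $\sigma_i$ exactly and retire the index if $\sigma_i\ge\Lambda$. Otherwise estimate $|q_i|$ within $C\eta$ by (A), using a fresh matrix $\Pi$ with $\tilde O(1)$ rows. Once $\Pi U^T$ has been formed for the state, each refresh costs $\tilde O(n)$. Table $0$ is obtained by refreshing every index.

For $j>0$, let $j^-$ be $j$ with its lowest binary digit $1$ changed to $0$. Table $j$ is formed from table $j^-$. To recover the latter from table $j-1$, undo the recorded changes along the chain $j-1,(j-1)^-,\dots,j^-$. Each change is undone at most once.

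Now take $\kappa_i$ from (4.1) for the states $j^-$ and $j$. A Cholesky factorization gives, in $O(n^3)$ operations, a matrix $D$ with $|D(g_i,d_i)|=\kappa_i\sigma_{i,j^-}$. Reduce $D$ to $O(p)$ rows by a fresh use of (A), preserving these lengths within a factor $2$. List the indices with $|Df_i|>\eta$ and refresh them.

Every other live index has $\kappa_i\le C\eta$. By (4.2), its errors in (4.3) grow by at most $C\eta$. The chain from $j$ to $0$ has at most $p$ links, and $Cp\eta\le1/p$. Hence (4.3) is maintained.

For a fixed value of $j-j^-$, the intervals $(j^-,j]$ are disjoint, and there are at most $p$ such values. Lemma 4.1 and (3.7) therefore give

$$\sum_j\ \sum_{i\text{ live at }j^-}\min(1,\kappa_i^2)\le\frac C\nu\sum_j\Bigl[(\Phi_{j^-}-\Phi_j)+2\bigl(\Phi_j-\phi(\tau_j)\bigr)\Bigr]=\tilde O(m\ln K).$$

All the tables together thus cost $\tilde O((mn+n^4)\ln K)$.

*Sampling.* Put $\bar w_i=(\bar q_i+1/p)^p+5\nu$ for live indices and $\bar w_i=5\nu$ for retired ones. By (4.3) and (4.4),

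$$w_i\le\bar w_i\le C(w_i+\nu).$$

For the upper bound, note that $(|q_i|+2/p)^p$ is at most $e^8|q_i|^p$ if $|q_i|\ge1/4$, and at most $2^{-p}\le\nu$ otherwise. Thus $\sum\bar w_i\le Cn$.

Partial sums kept in the tree let us draw $i$ with probability proportional to $\bar w_i$. For a drawn index we compute $q_i$ and $w_i$ exactly in $\tilde O(n^2)$ operations. By (B), $\tilde O(n^2)$ draws estimate any sum $\sum w_iv_i$ with $|v_i|\le C$ to within $p^{-10}$. This supplies $\hat\nabla$, since $|\omega_iq_iq_i^T|\le w_i$.

Accepting a draw with probability $w_i/\bar w_i$ gives the distribution required in step 3. The overall acceptance probability is at least $1/C$, so $\tilde O(n)$ draws suffice by (B). The sampling and the least squares problems cost $\tilde O(n^4)$ per iteration.

*Step lengths.* Given $z^0$, use one fresh set of $\tilde O(n^2)$ draws to estimate the function $F$. The estimate $\hat F$ is continuous, nondecreasing and piecewise quadratic. By (B), it is within $\beta\eta^2/8$ of $F$ at $\theta_-$ and $\theta_+$, with limits understood at infinity. Hence

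$$\theta_1=\sup\{\theta:\hat F(\theta)\le\beta\eta^2/2\}$$

lies in $[\theta_-,\theta_+]$. It is found by sorting the breakpoints of $\hat F$.

Use Lemma 4.2 to list the live indices with $|s_i(z^0)|/\bar\sigma_i>\eta/(2\theta_1)$. No other live index can violate $\theta\rho_i\ge-\eta$ for $\theta\le\theta_1$. Since live indices have $w_i\ge\nu/3$, the sum in Lemma 4.2 is at most $CF(\theta_1)/(\nu\eta^2)\le m/n$. The search therefore costs $\tilde O(m)$.

Retired indices never limit the step. Indeed, after an advance of any safe length $\theta$, the state is regular by Lemma 3.3. Lemma 3.1(ii), applied before and after the advance, gives $\theta|g_i^T(z^0-z^*)|\le2K^4$. By (4.4), a retired index then has $\theta\rho_i\ge-4K^{-2}>-\eta$. Its inequality is thus strict at every safe length.

Apart from the tables, an iteration costs $\tilde O(m+n^4)$. Theorem 3.6 now gives the asserted total.

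*The certificate.* At termination $F(\infty)\le\beta\eta^2$, so the indices with $s_i^*>0$ have total weight at most $\beta$. Estimate $\sum w_iq_i$ and $\sum w_iq_iq_i^T$ over the remaining indices from one set of draws. This yields weights $\hat w_i\ge0$ on $\tilde O(n^2)$ indices with $s_i^*=0$, such that

$$v=U^Tc-\sum\hat w_iq_i\ \text{ has }\ |v|\le\tfrac1{100},\qquad\hat H=\sum\hat w_iq_iq_i^T\succeq\tfrac14I.$$

The numbers $y_i=\hat w_i(1+q_i^T\hat H^{-1}v)/\sigma_i$ are nonnegative, and $\sum y_ig_i=c$ exactly. Carathéodory's elimination reduces their support to an independent set. It removes each index in $O(n^3)$ operations, for a total of $\tilde O(n^5)$. Q.E.D.

We can now prove the main result.

**THEOREM 4.4.** *There is a randomized algorithm which, given any real $(M\times N)$ matrix $A$ of rank $N<M$ and any $b\in R^M$, returns an exact solution of (C) and optimal dual multipliers. Its output is always correct. With $L=\ln(M\min(\chi,1/\gamma))$, its expected number of real operations is*

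$$O\bigl((MN+N^5)\,L\,\ln^C(2ML)\bigr).$$

*It requires no starting point and no estimate of $\Delta$, $\gamma$ or $\chi$.*

*Proof.* Begin with $K=m^{C_1}$. Make one trial with each choice of $c$ in (2.2), using fresh randomness, including a fresh $\Theta$. Abandon a trial if it exceeds the operation bound of Theorem 4.3 or calls for an undefined operation.

If a trial returns a point $z$ and an independent set $B$, solve $\sum_{i\in B}y_ig_i=c^0$. Check that $y\ge0$, that $z$ satisfies all residual constraints, and that $B$ consists of residual constraints tight at $z$. This costs $O(MN+N^3)$. If the checks pass, weak duality shows that $z=(x^*,\Delta)$, and we stop. If both trials fail, replace $K$ by $K^2$.

Once $K\ge(40M^{3/2}\min(\chi,1/\gamma))^2$, Lemma 3.7 and Theorem 4.3 show that one of the trials succeeds with probability at least

$$1-\tfrac1{20}-\tfrac1{10}-\tfrac1{20}=\tfrac45.$$

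For the random objective, the check $y\ge0$ succeeds by the first assertion of Lemma 3.7(b).

The first such $K$ has $\ln K=O(L)$, and the trials up to it together cost no more than the stated bound. After $k$ further squarings, the cost of a trial has grown by a factor $O(2^k(k+1)^C)$. That stage is reached with probability at most $5^{-k}$. Summing over $k$ completes the proof. Q.E.D.

When (C) has several solutions, Pólya's path tends to the *strict* solution (Descloux [10]). This is the point that lexicographically minimizes the numbers $|r_k(x)|$ arranged in decreasing order.

**COROLLARY 4.5.** *If $A$ has rank $N<M$, the strict solution can be computed exactly in an expected number $\tilde O((MN^2+N^6)L')$ of real operations, where $L'=\ln(M\chi)$ and $\tilde O$ hides a power of $\ln(2ML')$.*

*Proof.* Delete the equations whose residuals are constant; they do not affect the lexicographic comparison. If the remaining system is square, solve it directly. Otherwise apply Theorem 4.4.

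A constraint with a positive multiplier is tight at every Chebyshev solution, and hence at the strict one. Use it to eliminate one unknown, at a cost $O(MN)$, and repeat. A basis of the reduced matrix together with the eliminated row is a basis of the previous matrix. So $\chi$ does not increase, by (1.2). There are at most $N$ stages. Q.E.D.

## 5. Conclusions

The Chebyshev solution of a system with $M\ge N^4$ can be found exactly in $\tilde O(MNL)$ expected operations, however the noncritical residuals cluster near $\Delta$. When the solution is isolated, as in [2], its strong uniqueness constant is the only condition number needed. Otherwise a condition number of $A$ suffices.

The result is a bound in exact real arithmetic. We make no claim about bit complexity or rounding errors, and we have made no numerical tests. The powers of the logarithm are large, and the bound improves on $MN^2$ only when $L$ is small compared with $N$ and $M$ is large compared with $N^3L$. The term $N^5$ comes mainly from estimating $H$ anew at every iteration, and we have not tried to reduce it.
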